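# Uniform Sign Controllability of Diffusively-Coupled Networks under Linear Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign controllability guarantees a fast feedback for each choice of edge weights, but that feedback may depend on the weights. This paper determines when it need not. We consider undirected diffusively-coupled networks with measured state, whose edge weights and input gains are constant, have known signs, and have unknown magnitudes in $[1/R,R]$. We prove a dichotomy for linear time-invariant controllers of any finite order. If every nonempty set of state nodes has a *dedicated block*, then for each $R$ and each prescribed decay rate, one static gain achieves that rate for all weights. Otherwise the best rate is $O(1/R)$, even if the network is controllable for all weights. The criterion is NP-complete to test, is testable in polynomial time for a fixed number of inputs, and extends to directed sign patterns. We also determine when arbitrarily fast decay survives a small relative uncertainty $\varepsilon$. For a connected network with $n$ nodes, generic nominal weights and one input at a node of degree at least two, the best rate has exact order $\varepsilon^{-1/(n-2)}$.

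## I. Introduction

Graph conditions for controllability are useful because edge weights are rarely known. *Structural controllability* [2] requires controllability for almost all weights, and *strong structural controllability* [3] for all nonzero weights. *Sign controllability* [4], [5] requires it for all weights with prescribed signs. Zero forcing characterizes the second notion [6], [7]. For the third, there are algebraic tests for patterns with real spectra [8] and sufficient forcing conditions [9].

Park et al. [1] study signed diffusively-coupled networks. They call a graph *strongly sign controllable* if every nonempty set of state nodes has a *dedicated node*. They construct such graphs by a merging process in which state nodes of one component act as *component input nodes* for the next.

All these notions, like the corresponding notions of stabilizability [7], [10], assert that for every weight there is a controller. A designer who does not know the weights needs the quantifiers in the opposite order. For a known system, controllability is equivalent to achieving every decay rate by linear feedback. We therefore ask which graphs allow every decay rate with one linear controller for a whole range of weights.

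The closest results we know are those of Wei [11], [12] and Hu and Wang [13]. For single-input interval systems in certain standard forms, they characterize the patterns that can be stabilized whatever the uncertainty bounds. Our question concerns the decay rate, and it allows any graph, any number of inputs and controllers of any order. The unbounded order is the main difficulty, as it is in simultaneous stabilization generally [14].

### A. Research Flow

We first replace dedicated nodes by dedicated blocks, which are sign-nonsingular matrices [15]. We then turn the component input nodes of [1] into virtual controls. This gives sufficiency by two classical tools, time-scale separation [16] and Fisher–Fuller scaling [17].

Necessity is the main step. We apply the Schwarz lemma in a slit plane, an idea from gain-margin theory [18]. It shows that the characteristic polynomial of a fast robust loop depends on the weights in almost the same way at $s=0$ as at $s=1$. A combinatorial identity then extracts a family of disjoint paths from that polynomial, whatever the controller.

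The ends of these paths form an output without invariant zeros, that is, a flat output. The relation between disjoint paths and generic zeros is known [19], and flatness of consensus networks is studied in [20]. Our contribution is that a fast robust controller forces such an output to exist.

### B. Contributions

All results concern constant weights, state measurement and finite-order linear time-invariant (LTI) controllers.

- Theorem 1 gives a necessary and sufficient graph condition for achieving every rate on every range $[1/R,R]$ of weights and input gains. If it holds, static gains suffice. If it fails, the best rate is $O(1/R)$. Theorem 2 extends this to directed sign patterns.
- The condition lies strictly between strong sign controllability and sign controllability. It can hold with three inputs when the condition of [1] needs $n/3$.
- Theorem 3 gives the exact criterion for small uncertainty. Theorem 4 gives the exact order of the best rate for one input and generic nominal weights.
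- Theorem 5 shows that the condition is NP-complete, and decidable in time $2^m n^{O(1)}$ for $m$ inputs.

### C. Paper organizations

Section II states the problem. Section III proves the characterization. Sections IV and V treat small uncertainty and complexity. Examples and open questions follow in Sections VI and VII.

## II. Preliminaries and Problem formulations

Let $\mathcal V^S=\{1,\dots,n\}$ be the state nodes, $\mathcal V^I=\{n+1,\dots,n+m\}$ the input nodes, and $\mathcal V$ their union. Input node $n+j$ has a single edge, directed to the *driven node* $\ell_j$. We assume that $m\ge1$ and that the $\ell_j$ are distinct. The dynamics are

$$\dot x_i=-\sum_{k\in\mathcal N_i}a_{ik}(x_i-x_k)+\sum_{j:\,\ell_j=i}b_ju_j,\qquad a_{ik}=a_{ki},\tag{1}$$

where $\mathcal N_i$ is the set of state neighbors of $i$.

Each edge $e$ of the graph $\mathcal G=(\mathcal V,\mathcal E)$ has a known sign $\sigma_e$ and an unknown constant weight $w_e>0$. A state edge has $a_{ik}=\sigma_ew_e$ and can be traversed in both directions. An input edge has $\sigma_e=1$ and $b_j=w_e$. Thus the input gains are uncertain, as in [5], whereas [1] fixes them.

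Write (1) as $\dot x=L(w)x+B(w)u$, and put

$$T(w)=[L(w),B(w)],\qquad P(s,w)=[sI,0]-T(w).$$

The submatrix of $T$ with rows $W$ and columns $U$ is $T[W,U]$. The graph is *sign controllable* (SC) if $(L(w),B(w))$ is controllable for all $w>0$.

A *controller* is a real system of any finite order that does not depend on $w$:

$$\dot\xi=A_c\xi+B_cx,\qquad u=C_c\xi+D_cx.$$

It *achieves rate $\rho$ on $\Omega$* if all closed-loop eigenvalues have real part less than $-\rho$ for all $w\in\Omega$. Let $\rho^*(\Omega)$ be the supremum of the achievable rates. Multiplying $w$, $A_c$ and $B_c$ by $\theta>0$ multiplies the closed-loop matrix by $\theta$. Hence

$$\rho^*(\theta\Omega)=\theta\rho^*(\Omega).\tag{2}$$

We use the boxes

$$\Omega_R=[1/R,R]^{\mathcal E},\qquad \Omega(w^0,\varepsilon)=\{w:|w_e-w_e^0|\le\varepsilon w^0_e\text{ for all }e\},$$

where $R\ge1$, $w^0>0$ and $0<\varepsilon\le1/2$.

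**Definition 1.** (Uniform sign controllability) The graph $\mathcal G$ is *uniformly sign controllable* (USC) if $\rho^*(\Omega_R)=\infty$ for every $R$.

Feedback cannot move an uncontrollable eigenvalue, so USC implies SC.

**Definition 2.** (Dedicated block) A *block* of $\alpha\subseteq\mathcal V^S$ is a pair $(U,W)$ with

$$\emptyset\ne W\subseteq\alpha,\qquad U\subseteq\mathcal V\setminus\alpha,\qquad |U|=|W|,$$

such that no edge goes from $U$ to $\alpha\setminus W$. It is *dedicated* if $T(w)[W,U]$ is nonsingular for all $w>0$.

A *block sequence* is a list $(U_1,W_1),\dots,(U_q,W_q)$ in which the $W_k$ partition $\mathcal V^S$ and $(U_k,W_k)$ is a block of $\alpha_k=W_k\cup\dots\cup W_q$.

A dedicated block of size one is a node outside $\alpha$ with exactly one edge into $\alpha$. This is a dedicated node in the sense of [1]. Strong sign controllability (SSC) requires one for every nonempty $\alpha$.

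**Definition 3.** (Linkage) Let $Z=\{z_1<\dots<z_m\}\subseteq\mathcal V$. A *linkage* $\Lambda$ to $Z$ consists of $m$ node-disjoint paths, the $j$th going from $n+j$ to $z_{\pi(j)}$, for some permutation $\pi$. Paths without edges are allowed. Put

$$w^\Lambda=\prod_{e\in\Lambda}w_e,\qquad \sigma(\Lambda)=\prod_{e\in\Lambda}\sigma_e,\qquad \operatorname{sgn}\Lambda=\sigma(\Lambda)\operatorname{sgn}\pi.$$

The set $Z$ is *tight* if it has a linkage and every linkage to it contains all state nodes. It is *coherent* if all linkages to it have the same sign.

The degree of $w^\Lambda$ is the number of state nodes on $\Lambda$. Up to sign, the maximal minors of $P$ are

$$p_Z(s,w)=\det\begin{bmatrix}P(s,w)\\E_Z^\top\end{bmatrix},\qquad E_Z=[e_{z_1},\dots,e_{z_m}].$$

The next two lemmas adapt standard facts about sign-nonsingular matrices and block triangular forms [15].

**Lemma 1.** The columns of the matrix of a dedicated block can be permuted and multiplied by signs so that all principal minors are positive for all $w>0$.

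*Proof.* Since $U\cap W=\emptyset$, distinct nonzero entries carry distinct weights. The determinant has constant sign. Each nonzero term of its expansion dominates when its own weights are large, so all these terms have the same sign. Move one term to the diagonal and make its entries positive. A term of a principal minor, multiplied by the remaining diagonal entries, is a term of the determinant. Hence it is nonnegative, and the diagonal term is positive. ∎

**Lemma 2.** If $Z$ has no linkage, then $p_Z=0$. If $Z$ is tight, then $p_Z$ does not depend on $s$, and there is a block sequence such that

$$p_Z=\sum_{\Lambda\text{ to }Z}\operatorname{sgn}(\Lambda)\,w^\Lambda=\pm\prod_{k=1}^q\det T(w)[W_k,U_k].\tag{3}$$

*Proof.* A nonzero term of $p_Z$ assigns to each state row $i$ a column $\tau(i)\notin Z$, bijectively. Either $\tau(i)=i$, or there is an edge from $\tau(i)$ to $i$. The arcs $\tau(i)\to i$ form a linkage to $Z$, together with cycles and loops on the remaining state nodes. This proves the first claim.

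If $Z$ is tight, no nodes remain. The assignments are then exactly the linkages, and none uses a diagonal position $\tau(i)=i$. Reorder the last $m$ rows so that row $n+j$ marks the end of path $j$. This contributes $\operatorname{sgn}\pi$. A path with $k$ edges now gives a cycle of length $k+1$ with $k$ entries $-\sigma_ew_e$. The two factors $(-1)^k$ cancel, which proves the first equality.

Fix one assignment $\tau$. Form a digraph on $\mathcal V^S$ with an arc $i\to i'$ whenever the entry $(i',\tau(i))$ of $P$ is not identically zero. Order its strong components $W_1,\dots,W_q$ so that no arc leads to a later component, and put $U_k=\tau(W_k)$. The minor is then block triangular, and no edge goes from $U_k$ to $\alpha_{k+1}$.

It remains to show that $U_k\cap\alpha_k=\emptyset$. Suppose that $i\in W_k$ and $\tau(i)\in\alpha_k$. The diagonal entry of $P$ at $\tau(i)$ gives an arc $i\to\tau(i)$. Hence $\tau(i)\in W_k$, and this arc lies on a directed cycle. Reassigning the columns along that cycle gives an assignment that uses a diagonal position, a contradiction. ∎

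## III. Uniformly Sign Controllable Graphs

### A. Merging blocks into a feedback

In this subsection $\Omega$ is a compact set of positive weights.

**Lemma 3.** Let $F_{ij}(w)$ and $N(w)$ be continuous, with $F_{11}+\rho I$ and $-N$ Hurwitz on $\Omega$. For all large $g$, the matrix

$$\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}-gN\end{bmatrix}+\rho I$$

is Hurwitz on $\Omega$.

*Proof.* Let $Q_1(w)$ and $Q_2(w)$ solve the Lyapunov equations of $F_{11}+\rho I$ and $-N$ with right side $-I$. They are continuous and positive definite. Along the system with the displayed matrix, the derivative of $\eta^\top Q_1\eta+z^\top Q_2z$ is at most

$$-|\eta|^2-g|z|^2+C(|\eta||z|+|z|^2),$$

with $C$ independent of $w$ and $g$. This is negative definite for large $g$. ∎

**Lemma 4.** If $M(w)$ is the matrix of a dedicated block, there is a constant matrix $D$ such that $-M(w)D$ is Hurwitz on $\Omega$.

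*Proof.* By Lemma 1 we may assume that all principal minors are positive. Following [17], we construct by induction a positive diagonal $D$ with $-DM$ Hurwitz. This suffices, since $DM$ and $MD$ are similar. For size one take $D=1$. Otherwise write

$$M=\begin{bmatrix}M'&y\\y'^\top&\mu\end{bmatrix},\qquad D=\operatorname{diag}(gD',1),$$

where $D'$ works for $M'$. In $\dot z=-DMz$ substitute $\zeta=z_1+M'^{-1}yz_2$. Then

$$\dot z_2=-\frac{\det M}{\det M'}z_2-y'^\top\zeta,\qquad \dot\zeta=-gD'M'\zeta+M'^{-1}y\,\dot z_2.$$

Lemma 3 applies with $\rho=0$. ∎

**Lemma 5.** Suppose that a block sequence has constant matrices $D_k$ with $-T(w)[W_k,U_k]D_k$ Hurwitz on $\Omega$. Then every rate is achieved on $\Omega$ by a static gain.

*Proof.* Let $\Sigma_k$ be the system

$$\dot x_{\alpha_k}=T[\alpha_k,\alpha_k]x_{\alpha_k}+T[\alpha_k,\mathcal V\setminus\alpha_k]\nu,$$

in which every node outside $\alpha_k$ is treated as an input. Then $\Sigma_1$ is (1), and $\Sigma_{q+1}$ is empty. Fix $\rho$ and use downward induction on $k$.

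Put $\eta=x_{\alpha_{k+1}}$. Take a gain of rate $\rho$ for $\Sigma_{k+1}$, with closed-loop matrix $F_{11}$. It prescribes values $K_1\eta$ on $W_k$ and $K_2\eta$ on $\mathcal V\setminus\alpha_k$. In $\Sigma_k$ set

$$z=x_{W_k}-K_1\eta,\qquad \nu=K_2\eta-gJD_kz,$$

where $J$ extends a vector on $U_k$ by zeros. Since $T[\alpha_{k+1},U_k]=0$, we obtain

$$\dot\eta=F_{11}\eta+F_{12}z,\qquad \dot z=F_{21}\eta+\big(F_{22}-gT[W_k,U_k]D_k\big)z,$$

with all $F_{ij}$ independent of $g$. Lemma 3 completes the step. ∎

### B. Rigidity of fast closed loops

For any controller, the closed-loop characteristic polynomial is

$$\chi(s,w)=\det\begin{bmatrix}sI-L(w)&-B(w)&0\\-D_c&I&-C_c\\-B_c&0&sI-A_c\end{bmatrix}.$$

Each weight enters through a matrix of rank one. Hence $\chi$ is *multi-affine*, that is, affine in each $w_e$. Laplace expansion along the first $n$ rows gives

$$\chi(s,w)=\sum_Z\kappa_Z(s)\,p_Z(s,w),\tag{4}$$

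with real polynomials $\kappa_Z$ independent of $w$. In particular, $\chi$ has degree at most $n$ in $w$, and $\chi(0,\cdot)$ is homogeneous of degree $n$.

**Lemma 6.** Suppose that a controller achieves rate $\rho>0$ on a box $\Omega$. Let $w,w'\in\Omega$ differ in one coordinate, and put $H(s)=\chi(s,w')/\chi(s,w)$. Then $H(0)>0$, and for $|s|<\rho$,

$$H(s)=H(0)\left(\frac{1+\phi(s)}{1-\phi(s)}\right)^2\quad\text{with}\quad|\phi(s)|\le\frac{|s|}{\rho}.\tag{5}$$

*Proof.* For $|s|<\rho$, the polynomial $\chi(s,\cdot)$ is affine and has no zero on the segment from $w$ to $w'$. Thus $1-t+tH(s)\ne0$ for $t\in[0,1]$. So the holomorphic function $H$ omits $(-\infty,0]$, and the real number $H(0)$ is positive. The principal root $\psi=\sqrt{H/H(0)}$ has positive real part. Apply the Schwarz lemma to $\phi=(\psi-1)/(\psi+1)$. ∎

Because of the diffusive diagonal, one monomial can occur in many of the minors $p_Z$. The next lemma separates their contributions. We write $[w^\Lambda]f$ for the coefficient of $w^\Lambda$ in $f$.

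**Lemma 7.** Let $f=\sum_Zc_Zp_Z(1,\cdot)$. Suppose that all monomials of degree less than $n$ have coefficients of absolute value at most $\delta$ in $f$. Then every linkage $\Lambda$ to any set $Z$ satisfies

$$\big|[w^\Lambda]f-\operatorname{sgn}(\Lambda)c_Z\big|\le2^m\delta.$$

*Proof.* Let $t_j$ be the last node of path $j$. Let $y_j\in\mathbb R^{n+m}$ be the indicator vector of the state nodes on that path, or $e_{n+j}$ if there are none. Put $Y=[y_1,\dots,y_m]$. We claim that every constant $m\times(n+m)$ matrix $K$ satisfies

$$[w^\Lambda]\det\begin{bmatrix}P(1,w)\\K\end{bmatrix}=\sigma(\Lambda)\det(KY).\tag{6}$$

This is an identity of matrix-tree type [21], which we prove directly.

Set all weights outside $\Lambda$ to zero. The row of a state node $i$ outside $\Lambda$ becomes $e_i^\top$. If path $j$ visits the state nodes $i_1,\dots,i_k$, replace row $i_l$ by the sum of rows $i_l,\dots,i_k$. The weight-dependent part of the new row is

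$$-b_je_{n+j}^\top\quad(l=1),\qquad a_{i_{l-1}i_l}(e_{i_l}-e_{i_{l-1}})^\top\quad(l>1).$$

Each weight now occurs in a single row. The left side of (6) is therefore $\sigma(\Lambda)\det\left[\begin{smallmatrix}N\\K\end{smallmatrix}\right]$, where $N$ has the corresponding rows $e_i^\top$, $-e_{n+j}^\top$ and $(e_{i_l}-e_{i_{l-1}})^\top$.

The columns of $Y$ are a basis of $\ker N$. So this determinant equals $\gamma\det(KY)$, with $\gamma$ independent of $K$. To find $\gamma$, give $K$ the rows $e_{t_j}^\top$, so that $KY=I$. Row operations from the end of each path turn row $i_l$ into $-e_{i_{l-1}}^\top$ for $l>1$. Each path then gives a cycle of length $k+1$ with $k$ entries $-1$. Hence $\gamma=1$, which proves (6).

Now define the alternating form

$$\omega(y_1,\dots,y_m)=\sum_{Z'}c_{Z'}\det(E_{Z'}^\top Y).$$

By (6) and the definition of $\omega$,

$$\omega(y_1,\dots,y_m)=\sigma(\Lambda)[w^\Lambda]f,\qquad \omega(e_{t_1},\dots,e_{t_m})=\operatorname{sgn}(\pi)c_Z.$$

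If path $j$ has at most one state node, then $e_{t_j}=y_j$. Otherwise $e_{t_j}=y_j-y_j'$, where $y_j'$ belongs to the same path with its last node removed.

Expand $\omega(e_{t_1},\dots,e_{t_m})$ by multilinearity. One term is $\omega(y_1,\dots,y_m)$. There are fewer than $2^m$ other terms. By (6), each is, up to sign, the coefficient in $f$ of a shortened linkage, whose monomial has degree less than $n$. ∎

**Lemma 8.** Suppose that a controller achieves rate $\rho\ge2$ on a box $\Omega\supseteq\Omega(w^0,\varepsilon)$. Using (4), write

$$f(w)=\frac{\chi(1,w)}{\chi(1,w^0)}=\sum_Zc_Zp_Z(1,w).$$

There is a constant $C$, depending only on $\mathcal G$ and $w^0$, such that:

1. $f>0$ on $\Omega$, and all coefficients of $f$ have absolute value at most $C\varepsilon^{-n}$.
2. $\big|[w^\Lambda]f-\operatorname{sgn}(\Lambda)c_Z\big|\le C/(\rho\varepsilon^n)$ for every linkage $\Lambda$ to $Z$.
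3. $|c_Z|\le C/(\rho\varepsilon^n)$ if some linkage to $Z$ misses a state node.

*Proof.* The value of $C$ may change from line to line. Put $f_0(w)=\chi(0,w)/\chi(0,w^0)$. Both $f$ and $f_0$ are real, have no zero on $\Omega$, and equal 1 at $w^0$. So both are positive on $\Omega$.

The mean of a multi-affine function over the vertices of a box is its value at the center. Hence $f,f_0\le2^{|\mathcal E|}$ on $\Omega(w^0,\varepsilon)$. Moving from $w^0$ to $w$ one coordinate at a time and applying (5) at $s=1$ gives

$$\left|\log\frac{f(w)}{f_0(w)}\right|\le2|\mathcal E|\log\frac{\rho+1}{\rho-1}.$$

Thus $|f-f_0|\le C/\rho$ on $\Omega(w^0,\varepsilon)$.

Consider a multi-affine polynomial of degree at most $n$ that is bounded by $\delta$ on this box. In the variables $(w_e-w_e^0)/(\varepsilon w_e^0)$, its coefficients are signed averages of its vertex values, so they are bounded by $\delta$. In the variables $w_e$, they are therefore bounded by $C\delta\varepsilon^{-n}$.

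Applied to $f$, this proves 1. Apply it also to $f-f_0$. Since $f_0$ is homogeneous of degree $n$, the coefficients of $f$ in lower degrees are bounded by $C/(\rho\varepsilon^n)$. Lemma 7 gives 2. If $\Lambda$ misses a state node, then $[w^\Lambda]f$ is itself such a coefficient, which gives 3. ∎

The constant $C$ does not depend on the controller or its order.

### C. The characterization

**Theorem 1.** For the network (1), with uncertain edge weights and input gains, the following are equivalent.

- (a) $\mathcal G$ is USC.
- (b) For all $R$ and $\rho$, a static gain achieves rate $\rho$ on $\Omega_R$.
- (c) Some set $Z$ of $m$ nodes is tight and coherent.
- (d) Every nonempty $\alpha\subseteq\mathcal V^S$ has a dedicated block.
- (e) There is a block sequence consisting of dedicated blocks.

If these conditions fail, there is a constant $R_0$, depending only on $\mathcal G$, such that

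$$\rho^*(\Omega_R)\le R_0^2/R\qquad\text{for all }R\ge R_0.\tag{7}$$

*Proof.* If (c) holds, the sum in (3) never vanishes, so neither does any factor of the product. This gives (e). Lemmas 4 and 5 show that (e) implies (b), and (b) implies (a).

If (d) holds, repeatedly removing dedicated blocks from $\mathcal V^S$ gives (e). Conversely, assume (e) and let $\alpha\ne\emptyset$. Take the first $k$ for which $W=W_k\cap\alpha$ is nonempty, so that $\alpha\subseteq\alpha_k$. Normalize $T[W_k,U_k]$ as in Lemma 1, and let $U$ index the columns of the principal submatrix with rows $W$. Then $(U,W)$ is a dedicated block of $\alpha$.

It remains to prove (7) when (c) fails, since (7) rules out (a). Suppose that a controller achieves rate $\rho\ge2$ on $\Omega_R$, with $R\ge2$. Apply Lemma 8 with $w^0=\mathbf 1$ and $\varepsilon=1/2$.

Given a linkage $\Lambda$, evaluate $f$ at $w_e=R$ on $\Lambda$ and $w_e=1/R$ elsewhere. At this point every other multi-affine monomial is at most $w^\Lambda/R$. Since $f$ is positive there and has bounded coefficients,

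$$[w^\Lambda]f\ge-C/R.\tag{8}$$

Each set $Z$ falls into one of three cases.

- If $Z$ has no linkage, then $p_Z=0$.
- If some linkage to $Z$ misses a state node, then $|c_Z|\le C/\rho$.
- If $Z$ is tight, then it is not coherent, so some linkage has $\operatorname{sgn}(\Lambda)c_Z=-|c_Z|$. Lemma 8 and (8) give $|c_Z|\le C(1/\rho+1/R)$.

Consequently,

$$1=f(\mathbf 1)=\sum_Zc_Zp_Z(1,\mathbf 1)\le C\left(\frac1\rho+\frac1R\right).$$

For a sufficiently large $R_0$, no controller therefore achieves rate $R_0$ on $\Omega_{R_0}$. If $R\ge R_0$, then $\Omega_R$ contains $(R_0/R)\Omega_{R_0}$, and (2) gives (7). ∎

**Corollary 1.** Every SSC graph is USC. The converse holds if the state graph has no cycle of even length, in particular for trees.

*Proof.* The first claim follows from (d). For the second, the edges between the two sides of a dedicated block form a forest on $2|U|$ nodes. So some node of $U$ has fewer than two such edges. By nonsingularity it has exactly one, and it is a dedicated node. ∎

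**Corollary 2.** Suppose that all edges are positive, every state node is reachable from an input, and $\mathcal G$ is not USC. Then $\rho^*(\Omega_R)=\Theta(1/R)$. The local feedback $u_j=-x_{\ell_j}$ attains this order.

*Proof.* Under this feedback, the closed-loop matrix is symmetric, and on $\Omega_R$ it satisfies

$$L(w)-\sum_jb_je_{\ell_j}e_{\ell_j}^\top\preceq\frac1R\Big(L(\mathbf 1)-\sum_je_{\ell_j}e_{\ell_j}^\top\Big)\prec0.$$

Combine this with (7). ∎

**Theorem 2.** Let $T(w)=[A,B]$ be an arbitrary sign pattern with an independent weight in each nonzero entry. Draw an edge $j\to i$ for each nonzero entry $(i,j)$. Then Theorem 1 holds for $\dot x=Ax+Bu$.

*Proof.* Only Lemma 7 used the diffusive form of $L$ or the form of $B$. For independent entries, a term of a minor with monomial $w^\Lambda$ must use the entries of $\Lambda$, and the diagonal $s$ in every other state row. It occupies exactly the columns outside the end set $Z$ of $\Lambda$. By the sign computation in Lemma 2, $[w^\Lambda]f=\operatorname{sgn}(\Lambda)c_Z$. So Lemma 7 still holds. ∎

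## IV. Best Decay Rate under Small Uncertainty

A connected diffusively-coupled network is controllable from one input for almost all weights [22], [23]. We now determine how much of the resulting freedom survives a small error in the weights.

**Theorem 3.** Consider (1), and let $w^0>0$. If some tight set $Z$ has $p_Z\ne0$ at $w^0$, then there is an $\varepsilon>0$ such that static gains achieve every rate on $\Omega(w^0,\varepsilon)$. Otherwise there is a constant $C=C(\mathcal G,w^0)$ such that

$$\rho^*(\Omega(w^0,\varepsilon))\le C\varepsilon^{-n}\qquad\text{for all }0<\varepsilon\le1/2.$$

*Proof.* In the first case, every block matrix $M_k(w^0)$ in (3) is invertible. Take $D_k=M_k(w^0)^{-1}$. Then $-M_k(w)D_k$ is Hurwitz near $w^0$, and Lemma 5 applies.

In the second case, suppose that a rate $\rho\ge2$ is achieved. In the identity $1=\sum_Zc_Zp_Z(1,w^0)$ from Lemma 8, only sets with a linkage that misses a state node contribute. Hence $1\le C/(\rho\varepsilon^n)$. ∎

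For one input we can find the exact exponent. Let the state graph be connected and driven at node 1. If it is a path driven at an end, it is USC. Otherwise, let $d\ge1$ be the least distance from node 1 at which there are at least two nodes.

**Theorem 4.** Let (1) be connected, with one input, and not a path driven at an end. Put $r=n-d-1$. For all $w^0>0$ outside a proper algebraic set,

$$\rho^*(\Omega(w^0,\varepsilon))=\Theta(\varepsilon^{-1/r})\qquad(\varepsilon\to0),$$

with constants depending on $\mathcal G$ and $w^0$. Static gains attain this order. The upper bound holds even if only one suitably chosen state edge is uncertain and the input gain is known.

*Proof.* For $i\le d$, give the number $i$ to the unique node at distance $i-1$. Put

$$\Delta(s,w)=\det(sI-L),\qquad v(s,w)=\operatorname{adj}(sI-L)e_1.$$

Expand $(sI-L)^{-1}$ at infinity. For a node $i$ at distance $k$, this shows that $\deg v_i\le n-1-k$. The coefficient of $s^{n-1-k}$ is the sum, over shortest paths to $i$, of the products of their couplings. Thus $\deg v_i=n-i>r$ for $i\le d$, and $\deg v_i\le r$ for $i>d$.

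Assume that the network is controllable at $w^0$. The $v_i(s,w^0)$ are then a basis of the polynomials of degree less than $n$. Define $c_j\in\mathbb R^n$ by

$$c_j^\top v(s,w^0)=s^j,\qquad 0\le j<n.$$

Comparing degrees shows that $c_j(i)=0$ whenever $i\le d$ and $n-i>j$. Therefore

$$\deg c_j^\top v(s,w)\le\max(j,r)\qquad\text{for all }w.\tag{9}$$

*Lower bound.* Let $\rho\ge1$ and write

$$(s+2\rho)^n-\Delta(s,w^0)=\sum_{j<n}\gamma_js^j,\qquad|\gamma_j|\le C\rho^{n-j}.$$

The feedback $u=-(b^0)^{-1}\sum_j\gamma_jc_j^\top x$ gives

$$\chi(s,w)=\Delta(s,w)+\frac b{b^0}\sum_j\gamma_jc_j^\top v(s,w).$$

For $\operatorname{Re}s\ge-\rho$, the number $\mu=|s+2\rho|$ is at least $\max(\rho,|s|)$. By (9), on $\Omega(w^0,\varepsilon)$,

$$|\chi(s,w)-(s+2\rho)^n|\le C\varepsilon\Big(\mu^n+\sum_j\rho^{n-j}\mu^{\max(j,r)}\Big)\le C\varepsilon\rho^r\mu^n.$$

So rate $\rho$ is achieved whenever $C\varepsilon\rho^r<1$.

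*Upper bound.* Fix a node $k$ at distance $d$, and assume for now that $c_0(k)\ne0$. Vary only $a_{dk}$, by an amount $t$ with $|t|\le\delta=\varepsilon|a_{dk}^0|$. With $g=e_d-e_k$, we have

$$sI-L=M(s)+tgg^\top,\qquad v=v^0+tv^1.$$

The maximal minors of $P$ are $\Delta$ and $\pm bv_i$. Also $\Delta=s\mathbf 1^\top v$, because $\mathbf 1^\top L=0$. By (4), every controller therefore has $\chi=\kappa(s)^\top v$ for a polynomial vector $\kappa$ independent of $t$. Put

$$\beta=g^\top v^0,\qquad h_0=c_0^\top v^1,\qquad h=\frac{\kappa^\top v^1}{\kappa^\top v^0}.$$

Let $\gamma=a_{12}\cdots a_{d-1,d}$, with $\gamma=1$ if $d=1$. Then $\beta$ has degree $r+1$ and leading coefficient $\gamma$. The polynomial $h_0$ has degree at most $r$, and its coefficient of $s^r$ is $\gamma c_0(k)$.

Let $\widetilde M$ be $M$ with its first row replaced by $c_0^\top$. Its determinant is $c_0^\top v^0=1$, so its inverse is polynomial. Comparing powers of $t$ in $(M+tgg^\top)v=\Delta e_1$ gives

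$$\widetilde M(v^1-h_0v^0)=-\beta\,(0,g_2,\dots,g_n)^\top.$$

Hence $\beta$ divides $v^1-h_0v^0$. If the controller achieves rate $\rho$, it follows that $(h-h_0)/\beta$ is holomorphic in $|s|<\rho$.

We may assume that $\rho$ is large enough for all roots of $\beta$ to lie in $|s|\le\rho/8$. Then

$$\frac1{2\pi\mathrm i}\oint_{|s|=\rho/4}\frac h\beta\,ds=\frac1{2\pi\mathrm i}\oint_{|s|=\rho/4}\frac{h_0}\beta\,ds=c_0(k).\tag{10}$$

Apply Lemma 6 to $H=(1+\delta h)/(1-\delta h)$. On the contour, $|\arg H|\le4\arcsin(1/4)<\pi/2$. Thus $\operatorname{Re}H>0$, which means $|h|<1/\delta$. Also $|\beta|\ge|\gamma|(\rho/8)^{r+1}$ there. So (10) gives $|c_0(k)|\le C/(\varepsilon\rho^r)$, as required.

*Genericity.* The entry $c_0(k)$ is a rational function of the couplings, defined wherever the network is controllable. It suffices to find one real choice of couplings, with any signs and zeros, at which it is defined and nonzero.

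Put positive couplings on a breadth-first spanning tree rooted at node 1, and zero elsewhere. Deleting nodes $1,\dots,d$ leaves a subtree $X$ containing $k$ and a nonempty remainder $Y$. Let $\pi_X$ and $\pi_Y$ be the characteristic polynomials of the negative definite matrices $L[X,X]$ and $L[Y,Y]$.

Scale up the edges meeting $Y$ until all roots of $\pi_Y$ lie to the left of all roots of $\pi_X$. This condition is open, and trees are controllable for generic weights [22], [23]. So we may also assume controllability.

On this tree, $v_d=\gamma\pi_X\pi_Y$. Solving the rows indexed by $X$ gives

$$v_X=\gamma a_{dk}\,\pi_Y\operatorname{adj}(sI-L[X,X])e_k.$$

Likewise $\pi_X$ divides $v_Y$. The identity $c_0^\top v=1$ thus becomes $\pi_Y\varphi+\pi_X\psi=1$, where $\deg\varphi\le|X|-1$ and the coefficient of $s^{|X|-1}$ in $\varphi$ is $\gamma a_{dk}c_0(k)$.

So $\varphi$ interpolates $1/\pi_Y$ at the roots of $\pi_X$. By the mean value theorem for divided differences, that coefficient equals

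$$\frac{(1/\pi_Y)^{(|X|-1)}(\xi)}{(|X|-1)!}$$

for some $\xi$ to the right of all roots of $\pi_Y$. Write $1/\pi_Y=\prod_\lambda(s-\lambda)^{-1}$. All terms in the product rule have the same sign at $\xi$, so this derivative is nonzero. ∎

## V. Testing Uniform Sign Controllability

We use two published results. Whether a square sign pattern is nonsingular for all weights can be decided in polynomial time [24], [25]. Whether a digraph has vertex-disjoint paths from $\mathsf s_1$ to $\mathsf t_1$ and from $\mathsf s_2$ to $\mathsf t_2$, for four given distinct terminals, is NP-complete [26].

**Theorem 5.** Deciding whether the network (1) is USC is NP-complete. It can be decided in time $2^mn^{O(1)}$.

*Proof.* *Algorithm.* Start with $\alpha=\mathcal V^S$ and remove dedicated blocks while possible. By (d) and (e) of Theorem 1, $\mathcal G$ is USC exactly when $\alpha$ becomes empty.

Call a node *active* if it lies outside $\alpha$ and has an edge into $\alpha$. Initially $m$ nodes are active. Each step deactivates the $|U|$ nodes of $U$ and activates at most $|W|=|U|$ nodes. There are therefore at most $2^m$ candidates for $U$ at each step, and $W$ must be the set of out-neighbors of $U$ in $\alpha$. This gives the time bound. Condition (e) gives membership in NP.

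*Reduction.* Take an instance of the two-path problem without loops. We may assume that no arc enters $\mathsf s_i$, leaves $\mathsf t_i$, or joins two terminals. Let $X$ be the set of nonterminal vertices.

Create undriven state nodes $X\cup\{y,z\}$. For each arc $(p,p')$ create a driven node, joined to:

- $z$, with sign $+$;
- $p$, with sign $-$, if $p\in X$;
- $p'$, with sign $+$, if $p'\in X$;
- $y$, with sign $-$ if the arc meets $\mathsf s_1$ or $\mathsf t_1$, and with sign $+$ if it meets $\mathsf s_2$ or $\mathsf t_2$.

For each $p\in X\cup\{y\}$, add an undriven node $\bar p$ and a driven node $\hat p$ joined to $p$ and $\bar p$. Join the nodes $\bar p$ into a path, and attach one end to $z$. These additional edges are positive.

Suppose that disjoint paths $Q_1,Q_2$ exist. First remove all driven nodes, using their inputs. Let $U$ be the arcs of the two paths, and let $W$ consist of their inner vertices and $y,z$. This is a block.

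Consider a right null vector of its matrix. The rows of the inner vertices force it to have a constant sign $\theta_i\in\{0,\pm1\}$ along $Q_i$. Row $z$ gives $\theta_1=-\theta_2$, and row $y$ gives $\theta_1=\theta_2$. The vector is zero, so the block is dedicated. Blocks of size one now remove the path attached to $z$, and then each remaining $p$ through $\hat p$. Hence $\mathcal G$ is USC.

Conversely, let $\mathcal G$ be USC, and take a dedicated block $(U,W)$ of the set of all undriven state nodes. No column is zero, so $U$ contains only driven nodes. If $\hat p\in U$, then row $\bar p$ has a single nonzero entry, and we delete this row and column. Row $p$ is never deleted. What remains is a nonempty dedicated block whose columns are arcs.

Suppose that $U$ contains no path from $\mathsf s_1$ to $\mathsf t_1$. Multiply row $y$, and the rows of vertices reachable from $\mathsf s_1$ in $U$, by $+1$. Multiply all other rows, including $z$, by $-1$. Every column now has a negative entry in row $z$. Every column also has a positive entry: in row $y$ if the arc meets $\mathsf s_2$ or $\mathsf t_2$, and otherwise at an unreachable tail or a reachable head. Suitable weights make all column sums zero, contradicting nonsingularity.

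Thus $U$ contains a path $Q_1$ from $\mathsf s_1$ to $\mathsf t_1$. By symmetry it contains a path $Q_2$ from $\mathsf s_2$ to $\mathsf t_2$. Let their union have $k$ inner vertices. Its arcs give independent columns supported on $k+2$ rows, so it has at most $k+2$ arcs. If the paths met, the first vertex of $Q_1$ on $Q_2$ would have in-degree two in the union. Counting arcs by their heads would then give at least $k+3$. So the paths are disjoint. ∎

## VI. Examples

### A. Three inputs in place of $n/3$

Take layers $X_1,\dots,X_q$ of three nodes each. Join node $i$ of each layer to node $j$ of the next by a positive edge whenever $i\ne j$, and drive $X_1$.

The matrix between consecutive layers has zero diagonal and positive off-diagonal entries. Its determinant is a sum of two positive terms. The layers therefore give a sequence of dedicated blocks, and the graph is USC with three inputs.

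In contrast, every state node adjacent to a layer has two edges into it. So SSC requires a driven node in every layer, that is, at least $n/3$ inputs.

### B. A sign controllable graph that is not USC

Take five undriven nodes. For each of their ten triples, add a driven node joined to that triple by positive edges.

Among five real numbers that are not all zero, some three are not all zero and are either all nonnegative or all nonpositive. An eigenvector of $L$ that vanishes on the driven nodes would violate the equation at the driven node of that triple. By the Popov–Belevitch–Hautus test, the graph is SC.

A dedicated block of the five undriven nodes would use at most five triples. Choose an unused triple, give its rows the sign $+$, and give the other two rows the sign $-$. Every used column then has both signs, so suitable weights make the matrix singular. The graph is not USC. By Corollary 2, as $R\to\infty$, no LTI controller improves on the rate of $u_j=-x_{\ell_j}$ by more than a constant factor.

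### C. An explicit rate limit

Consider the three-node path driven at its middle node, which also appears in [1]. Let $a_{12}\in[1,2]$, $a_{23}=3$ and $b=1$. Every such network is controllable, since $a_{12}\ne a_{23}$. As in Theorem 4, every controller has $\chi=\kappa(s)^\top v$, where

$$v=\big(a_{12}(s+3),\ (s+a_{12})(s+3),\ 3(s+a_{12})\big)^\top.$$

Suppose that a rate $\rho>3$ is achieved. Let $H$ be the ratio of $\chi$ at $a_{12}=2$ to $\chi$ at $a_{12}=1$. Then $H(0)=2$ and $H(-3)=1/2$, so (5) gives

$$\frac14\ge\left(\frac{\rho-3}{\rho+3}\right)^2.$$

Hence $\rho\le9$, whatever the order and gain of the controller.

## VII. Conclusion

For signed diffusively-coupled networks with uncertain constant weights and input gains, dedicated blocks characterize when one LTI controller can impose any prescribed decay rate on any range $[1/R,R]$. In that case static gains suffice. In all other cases the guaranteed rate is at most of the order of the smallest admissible weight.

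Three questions remain open. For several inputs, our necessity proof uses the uncertainty of the input gains, and we do not know whether the criterion changes when they are known exactly. The exponent of Theorem 4 is not determined for several inputs. We also have not characterized stabilization without a prescribed rate. Adaptive and time-varying controllers lie outside the class considered here.
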